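# The limit distribution of convex least squares at a typical point in two and three dimensions, and Bayesian intervals with exact asymptotic average coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Nychka explained Wahba's Bayesian intervals for a smoothing spline through the error at a randomly chosen design point. We use this point of view to find the limit distribution of the least squares estimate of a convex function of $d\le3$ variables. The design is i.i.d. with an almost everywhere continuous density, the errors are i.i.d. with finite variance, and the Alexandrov Hessian is nonsingular almost everywhere under the design. No further smoothness and no boundary conditions are needed. The standardized error converges to a law that depends only on $d$. This holds at a random design point, and at deterministic points outside a set of vanishing design probability. Convergence at one prescribed point is not proved. Under the same assumptions, the mean of a projected posterior, plus or minus a universal multiple of its standard deviation, covers the function at a fraction of the design points that tends to the nominal level.

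**Subject Classification:** Primary 62G08, Secondary 62G15, 62E20.

**Key Words and Phrases:** Convex regression, average coverage, mean posterior variance, projection posterior, pivotal limit.

## 1. Introduction

Suppose that we observe

$$Y_k=f(X_k)+e_k,\qquad k=1,\dots,n,$$

where $f$ is convex on an open convex set $\Omega\subset\mathbb R^d$. The $X_k$ are i.i.d. with density $g$ on $\Omega$. The errors are i.i.d., independent of the design, with mean zero and variance $\sigma^2\in(0,\infty)$.

The least squares estimate $\hat f$ minimizes $\sum_k[Y_k-u(X_k)]^2$ over all convex $u$. It is unique at the design points, and elsewhere we allow any measurable choice. Put $\hat\sigma^2=n^{-1}\sum_k[Y_k-\hat f(X_k)]^2$.

This estimate has a Bayesian companion. With a normal working likelihood and a flat prior, the vector of function values has posterior $N(Y,\hat\sigma^2I)$. Projecting it onto the convex functions gives a projection posterior in the sense of Lin and Dunson (2014). A draw $f^*$ is the least squares fit to $Y_k+\hat\sigma\xi_k$, where the $\xi_k$ are independent standard normal variables. Let

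$$\bar f(x)=E[f^*(x)\mid\text{data}],\qquad s^2(x)=\operatorname{Var}[f^*(x)\mid\text{data}].$$

We study $\hat f$ and the intervals

$$I_n(x)=\bar f(x)\pm c\,s(x).\tag{1.1}$$

Wahba (1983) proposed intervals of this form for smoothing splines and judged them by their coverage averaged over the design points. Nychka (1986, 1990) explained their success in two steps. First, average coverage is a statement about the error at a design point drawn at random. Second, the mean posterior variance is asymptotically proportional to the mean squared error. He proved the second step for very smooth functions satisfying natural boundary conditions. Since the boundary can otherwise dominate the error, he suggested an analysis restricted to the interior. For splines the explanation remains approximate, because the error at a random point contains a bias whose distribution depends on $f$.

For convex regression the same explanation turns out to be asymptotically exact, and it supplies a distribution theory that has been missing. For $d=1$ the pointwise limit was found by Groeneboom, Jongbloed and Wellner (2001); see also Ghosal and Sen (2017). Deng, Han and Sen (2023) derived pivotal intervals from it. These arguments use a characterization of the estimate by cumulative sums along the line.

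For $d\ge2$, consistency is due to Seijo and Sen (2011) and Lim and Glynn (2012). Global risk bounds are given by Han and Wellner (2016), by Kur, Gao, Guntuboyina and Sen (2024), and in the recent preprints arXiv:2612.35456 and arXiv:2612.45956. We know of no published limit distribution for $d=2$ or $d=3$.

By Alexandrov's theorem, $f$ has a second order expansion at almost every $x$, with a measurable Hessian $H(x)$. Define

$$a_n(x)=\left[\frac{\sigma^2\sqrt{\det H(x)}}{n\,g(x)}\right]^{2/(4+d)},\qquad U_n(x)=\frac{\hat f(x)-f(x)}{a_n(x)}.$$

**Theorem 1.1.** *Let $d\le3$. Suppose that $g$ is continuous almost everywhere and that $H(X_1)$ is nonsingular almost surely. There is a random variable $V(0)$, with mean zero, finite positive variance and a law depending only on $d$, such that for every bounded continuous $\varphi$*

$$\int\big|E\varphi(U_n(x))-E\varphi(V(0))\big|\,g(x)\,dx\to0$$

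*and*

$$\frac1n\sum_{k=1}^n\varphi(U_n(X_k))\xrightarrow{P}E\varphi(V(0)).$$

The hypotheses admit every strongly convex function, including those with a dense set of kinks. The support of the design need not be convex or bounded. The limit is the value at the origin of a stationary field $V$ described in Section 2.

The scale $a_n(x)$ involves the unknown Hessian, but the posterior standard deviation cancels it.

**Theorem 1.2.** *For $d\le3$ and $0<\alpha<1$ there is a number $c=c(d,\alpha)$ such that, under the hypotheses of Theorem 1.1, the intervals (1.1) satisfy*

$$\int\big|P\{f(x)\in I_n(x)\}-(1-\alpha)\big|\,g(x)\,dx\to0$$

*and*

$$\frac1n\#\{k:f(X_k)\in I_n(X_k)\}\xrightarrow{P}1-\alpha.$$

*At $g$-almost every $x$ the length of $I_n(x)$ is $O_p(a_n(x))$.*

These intervals have no smoothing parameter. The first conclusion shows that their average level is not reached by overcovering in one region and undercovering in another. The multiplier can be approximated by simulation from one known function, such as $|x|^2$; we do not compute it here.

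Other approaches to average coverage are given by Cai, Low and Ma (2014), Sniekers and van der Vaart (2015), and Armstrong, Kolesár and Plagborg-Møller (2022). They guarantee coverage of at least a prescribed level. The idea of recalibrating a projection posterior through a universal limit is due to Chakraborty and Ghosal (2021), for monotone regression. Han and Zhang (2020) and Wang and Ghosal (2023) treat monotone functions of several variables by explicit max-min procedures that differ from least squares.

Our proof uses no formula for $\hat f$. Its main tool is a way of joining two nearly quadratic convex functions so that the result is convex and lies between them. This localizes the estimate, and it shows that any two solutions of the limiting problem agree at most locations. We borrow the descent through scales from stochastic homogenization (Armstrong and Smart (2016)) and the averaging over translations from the theory of disordered systems (Aizenman and Wehr (1990)). Uniqueness of a stationary optimum has a counterpart in optimal transport (Huesmann and Sturm (2013)).

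Section 2 states a local theorem, which includes an analogue of Nychka's result on the mean posterior variance. The supporting lemmas are in Section 3 and the proof is in Section 4. Section 5 deduces Theorems 1.1 and 1.2. Two empirical process lemmas are placed in the Appendix.

We close this section with the limits of these results. They concern a fixed $f$, and they do not cover singular Hessians or $d\ge4$. At a prescribed point we obtain the rate $n^{-2/(4+d)}$, but not the limit law. For the law we must average over a window, although the window need only be large compared with the resolution $n^{-1/(4+d)}$ of the estimate. The averaging could be dropped if Lemma 3.5 were strengthened from agreement on average to agreement everywhere.

## 2. General Theorem

Throughout, $d\le3$ and $f$ is convex. Write $q(y)=|y|^2/2$ and $Q_r=[-r,r]^d$. The local theorem uses three conditions.

**(F1)** The design is i.i.d. and $g$ is continuous almost everywhere.

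**(F2)** The errors are i.i.d., independent of the design, with mean zero and variance $\sigma^2\in(0,\infty)$.

**(F3)** At the point $x_0\in\Omega$, the density $g$ is continuous and positive, $f$ has a second order expansion with $H(x_0)$ positive definite, and $H$ is approximately continuous.

Measurable functions are approximately continuous almost everywhere (Evans and Gariepy (1992)). Hence the hypotheses of Theorem 1.1 give (F3) at $g$-almost every point.

Let $W$ be white noise on $\mathbb R^d$. Call $v$ a *ground state* for $W$ if

- $q+v$ is convex;
- $\sup_{R\ge1}R^{-d}\int_{Q_R}v^2<\infty$;
- $\int(v^2-v'^2)\le2W(v-v')$ whenever $q+v'$ is convex and $v-v'$ has compact support.

The pathwise meaning of $W(v-v')$ is given in Section 3. Lemma 3.7 shows that exactly one ground state $V$ is jointly stationary with $W$. Let $V^*$ be the corresponding field for $W+W^1$, where $W^1$ is an independent white noise. Put

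$$M(y)=E[V^*(y)\mid W],\qquad S^2(y)=\operatorname{Var}[V^*(y)\mid W].$$

Fix an integer $p\ge1$ and let $B_n(x)=a_n(x)^{1/2}H(x)^{-1/2}$. Define random elements of $C(Q_p)\times\mathbb R^2$ by

$$\Delta_n(x)=\frac1{a_n(x)}\Big((\hat f-f)(x+B_n(x)\,\cdot\,),\ \bar f(x)-f(x),\ s(x)\Big),$$

$$\Delta(y)=\big(V(y+\cdot\,),\ M(y),\ S(y)\big).$$

Any undefined coordinate is set to zero. At a point satisfying (F3) this happens with probability tending to zero. Finally, let $\Lambda=x_0+n^{-1/(4+d)}Q_R$, and let $n_\Lambda$ be the number of design points in $\Lambda$.

**Theorem 2.1.** *Under (F1)–(F3),*

a) *$\Delta_n(x_0)$ is bounded in probability.*

*For every bounded continuous $\varphi$ and every $\eta>0$, each of the following has $\lim_{R\to\infty}\limsup_{n\to\infty}$ equal to zero:*

b) $\displaystyle\frac1{|\Lambda|}\int_\Lambda\big|E\varphi(\Delta_n(x))-E\varphi(\Delta(0))\big|\,dx$,

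c) $\displaystyle E\Big|\frac1{n_\Lambda}\sum_{X_k\in\Lambda}\big[\varphi(\Delta_n(X_k))-E\varphi(\Delta(0))\big]\Big|$,

d) $\displaystyle P\bigg\{\bigg|\frac{\sum_{X_k\in\Lambda}s^2(X_k)}{\sum_{X_k\in\Lambda}[\bar f(X_k)-f(X_k)]^2}-K\bigg|>\eta\bigg\}$.

*Here $0/0=0$, and $K=ES^2(0)/EM^2(0)\in[1,\infty)$ depends only on $d$. Part d) also holds with $\hat f$ in place of $\bar f$ and $ES^2(0)/EV^2(0)$ in place of $K$.*

## 3. Preliminary Results

The first five lemmas are deterministic. The last two apply them to the data and construct $V$. In the deterministic lemmas $C$ denotes a constant depending only on $d$, unless we say otherwise.

Let $\mathcal S_p$ be the set of functions $\psi$ that vanish outside $Q_p$ and make $q+\psi$ convex. These functions are uniformly bounded and uniformly Lipschitz, and $\mathcal S_p$ is compact in the supremum norm. By Bronshtein (1976), its metric entropy at radius $t$ is $O(t^{-d/2})$. The square root of this bound is integrable at zero when $d\le3$. This is our only use of the restriction on $d$.

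Let $\mathcal W$ be the space of linear functionals on the span of $\bigcup_p\mathcal S_p$ that are continuous on each $\mathcal S_p$. With uniform convergence on each $\mathcal S_p$, it is a Polish space on which translations act continuously. By the entropy bound, the orthogonal series for white noise converges in $\mathcal W$ almost surely (Dudley (1999), Chapter 2).

Let $\chi\ge0$ be smooth with support in $Q_p$. Let $u$ be convex, with $|u|\le b$ on a fixed neighborhood of the support of $\chi$. The product rule gives $D^2(\chi u)\ge-C_\chi bI$, so

$$\chi u\in C_\chi b\,\mathcal S_p.\tag{3.1}$$

In particular, $W\in\mathcal W$ acts on compactly supported differences of convex functions.

For $z\in\mathbb Z^d$ put

$$Z_z=\sup_{\psi\in\mathcal S_1}|W(\psi(\cdot-z))|,\qquad \bar Z_R^2=R^{-d}\sum_{z\in Q_{R/2}}Z_z^2,\qquad Z_\infty=\sup_{j\ge0}\bar Z_{8^j}.$$

For white noise the $Z_z$ are stationary and finitely dependent, and they have all moments. Thus $\operatorname{Var}(\bar Z_R^2)=O(R^{-d})$, and summing over $R=8^j$ gives $EZ_\infty^4<\infty$.

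Fix a smooth nonnegative partition of unity $\chi_z=\chi_0(\cdot-z)$, with $\chi_0$ supported in $Q_1$. By (3.1), for convex $u,u'$ and any affine $\ell$,

$$|W(\chi_z(u-u'))|\le CZ_z\sup_{z+Q_2}\big(|u-\ell|+|u'-\ell|\big).\tag{3.2}$$

Now let $F$ be convex on $Q_L$, where $L\le\infty$. Let $\nu$ be a locally finite measure such that

$$\nu(A)\ge\tfrac12\,3^{-d}|A|\quad\text{for every axis-parallel cube }A\subset Q_L\text{ of side at least }\tfrac14.\tag{3.3}$$

A convex $u$ is a *local fit* for $(F,\nu,W)$ if

$$\int\big[(u-F)^2-(u'-F)^2\big]d\nu\le2W(u-u')\tag{3.4}$$

for every convex $u'$ that equals $u$ outside a compact subset of the interior of $Q_L$. We write

$$D(R)=R^{-d}\int_{Q_R}(u-F)^2\,d\nu.$$

Thus $v$ is a ground state when $q+v$ is a local fit on $\mathbb R^d$, with $F=q$, with $\nu$ equal to Lebesgue measure, and with $D$ bounded on $[1,\infty)$.

**Lemma 3.1.** *If $u$ is convex, $\ell$ is affine, $r\ge1$ and $y+Q_{2r}\subset Q_L$, then*

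$$\sup_{y+Q_r}|u-\ell|\le C\Big[\sup_{y+Q_{2r}}|F-\ell|+\Big(r^{-d}\int_{y+Q_{2r}}(u-F)^2d\nu\Big)^{1/2}\Big].$$

**Proof.** Take $y=0$. Place cubes of side $r/4$ in the corners of $Q_{2r}$ and at its center. By (3.3), each contains a point where $|u-\ell|\le b$, with $b$ a constant multiple of the bracket. The convex hull of the corner points contains $Q_{7r/4}$, so $u-\ell\le b$ there. If $y_0$ is the central point and $z\in Q_r$, then $2y_0-z\in Q_{7r/4}$. Convexity now gives $(u-\ell)(z)\ge-3b$. ∎

**Lemma 3.2.** *Let $u_1,u_2$ be convex with $|u_i-q|\le\rho^2$ on $Q_R$, where $r,\rho>0$ and $r+13\rho\le R$. There is a convex $u$ on $Q_R$ such that*

$$u=u_1\text{ on }Q_r,\qquad u=u_2\text{ outside }Q_{r+10\rho},\qquad \min(u_1,u_2)\le u\le\max(u_1,u_2).$$

**Proof.** Let $\ell$ be a supporting plane of either function at $y\in Q_{R-2\rho}$. For some vector $\beta$,

$$(\ell-q)(z)=(\ell-q)(y)+\beta\cdot(z-y)-\tfrac12|z-y|^2.$$

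If $\beta\ne0$, take $z=y+2\rho\beta/|\beta|$. This gives $-\rho^2+2\rho|\beta|-2\rho^2\le\rho^2$, so $|\beta|\le2\rho$. It follows that

$$\ell(z)\le q(z)-\rho^2\le\min(u_1,u_2)(z)\quad\text{for }z\in Q_R,\ |z-y|\ge5\rho.\tag{3.5}$$

On $Q_{R-2\rho}$, let $u$ be the supremum of the supporting planes of $u_1$ at points of $Q_{r+5\rho}$ and those of $u_2$ at points of $Q_{R-2\rho}\setminus Q_{r+5\rho}$. This function is convex and lies between the minimum and the maximum. By (3.5), it equals $u_1$ on $Q_r$ and $u_2$ outside $Q_{r+10\rho}$. Extend it by $u_2$. Convexity is a local property, so the extension is convex. ∎

We call this operation *splicing $u_1$ into $u_2$*.

**Lemma 3.3.** *There are constants $\varepsilon\in(0,10^{-4}]$ and $C_1$ with the following property. Let $L\ge C_1$ be a power of 8, and let $u$ be a local fit with $D(L)\le\varepsilon L^4$. Let $G\ge1$, and suppose that for every power $R\le L$ of 8,*

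$$\sup_{Q_R}|F-q|\le\varepsilon R^2,\qquad \bar Z_R\le GR.$$

*Then, for every power $R$ of 8 in $[C_1G,L]$,*

$$D(R)\le\varepsilon R^4,\qquad \sup_{Q_{R/2}}|u-q|\le(R/100)^2,\tag{3.6}$$

$$D(R/8)\le C\bar Z_R\big[\omega+D(R)^{1/2}\big].\tag{3.7}$$

*Here $\omega=R^2$ in general, and $\omega=1$ if $F=q$. Moreover,*

$$|u(y)-q(y)|\le C(G^2+|y|^2),\qquad y\in Q_{L/2}.\tag{3.8}$$

**Proof.** Suppose that $D(R)\le\varepsilon R^4$. Apply Lemma 3.1 at $y\in Q_{R/2}$, with $r=\theta R$, $\theta\le1/4$, and $\ell$ tangent to $q$ at $y$. For $R\ge1/\theta$ this gives

$$|u(y)-q(y)|\le C\big(\theta^2+\varepsilon+\theta^{-d/2}\varepsilon^{1/2}\big)R^2.$$

Choose $\theta$ small, then $\varepsilon$ small, and take $C_1\ge\max(8,1/\theta)$. For $R\ge C_1$ the first inequality in (3.6) then implies the second. This step does not use (3.4).

Next splice $F$ into $u$ on $Q_{R/2}$, with $r=R/8$ and $\rho=R/100$. The result $u'$ equals $F$ on $Q_{R/8}$ and $u$ outside $Q_{R/4}$. Since it lies between them, $|u'-F|\le|u-F|$ everywhere. Hence (3.4) gives

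$$\int_{Q_{R/8}}(u-F)^2d\nu\le2W(u-u').$$

Apply (3.2) and Lemma 3.1, with $\ell$ tangent to $q$ at $z$. The right side is at most

$$C\sum_{z\in Q_{R/2}}Z_z\Big[\omega+\Big(\int_{z+Q_4}(u-F)^2d\nu\Big)^{1/2}\Big].$$

The Cauchy–Schwarz inequality yields (3.7).

In particular $D(R/8)\le CGR^3$. If $C_1$ is large enough, this is at most $\varepsilon(R/8)^4$ whenever $R\ge C_1G$. Induction downward from $L$ proves (3.6) and (3.7).

For (3.8), use (3.6) at the smallest power of 8 that is at least $\max(C_1G,2|y|)$. If that power exceeds $L$, use the first step of the proof at $R=L$. ∎

**Lemma 3.4.** *Let $W\in\mathcal W$ have $Z_\infty<\infty$.*

a) *Let $u_n$ be local fits for $(F_n,\nu_n,W_n)$ on cubes increasing to $\mathbb R^d$. Suppose that $F_n\to q$ and $u_n\to u$ locally uniformly, that $\nu_n$ tends vaguely to Lebesgue measure, and that $W_n\to W$. If $\int_{Q_R}(u-q)^2\le\varepsilon R^{4+d}$ for all large powers $R$ of 8, then $u-q$ is a ground state for $W$.*

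b) *Every ground state for $W$ satisfies $\sup_{R\ge1}D(R)\le C(1+Z_\infty)^4$.*

**Proof.** Let $u'$ be convex and equal to $u$ outside a compact set. By the first step of the preceding proof, we can choose $R$ so large that $u'=u$ outside $Q_{R/8}$ and that $u'$ and, for large $n$, $u_n$ lie within $(R/50)^2$ of $q$ on $Q_{R/2}$.

Splice $u'$ into $u_n$ with $r=R/8$ and $\rho=R/50$, obtaining $u_n'$. On $Q_{R/8}$ it equals $u'$, and elsewhere it lies between $u$ and $u_n$. Thus $u_n'\to u'$ uniformly on $Q_{R/2}$.

The difference $u_n-u_n'$ vanishes outside $Q_{R/3}$. It therefore equals $\chi u_n-\chi u_n'$ for a fixed cutoff $\chi$ supported in $Q_{2R/5}$. By (3.1), $W_n(u_n-u_n')\to W(u-u')$. The left side of (3.4) also converges. Hence $u$ is a local fit on $\mathbb R^d$.

Now consider any such local fit with $D(R)\le\varepsilon R^4$ at all large powers of 8. This includes every ground state. Apply Lemma 3.3 with $G=1+Z_\infty$ and $L$ arbitrarily large. For powers $R\ge C_1G$, (3.7) gives

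$$D(R/8)\le CG^2+8^{-5}D(R).$$

Iterate this inequality. The remainder $8^{-5j}D(8^jR)$ tends to zero, so $D(R)\le CG^2$ at these scales. At smaller scales (3.8) gives $D(R)\le CG^4$. Rounding $R$ up to a power of 8 costs only a constant. This proves b) and completes a). ∎

By this lemma, the pairs $(W,v)$ for which $Z_\infty\le A$ and $v$ is a ground state form a closed set. In particular the ground state property is measurable on $\{Z_\infty<\infty\}$.

**Lemma 3.5.** *If $Z_\infty\le A$, any two ground states $v_1,v_2$ for $W$ satisfy*

$$R^{-d}\int_{Q_R}(v_1-v_2)^2\le C_AR^{-4/(4+d)},\qquad R\ge1.$$

**Proof.** Constants here may depend on $A$. By Lemma 3.4b it is enough to treat large $R$. Lemma 3.1, with radius $R^{d/(4+d)}$, gives $|v_i|\le\rho^2$ on $Q_{3R}$, where $\rho=CR^{d/(4+d)}$.

Among the shells $\Gamma=Q_{r+10\rho+6}\setminus Q_{r-6}$, with $r$ an integer in $[R,2R]$, we can find at least $R/(C\rho)$ that are disjoint. One of them satisfies

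$$\sum_{z\in\Gamma}(1+Z_z^2)+\int_\Gamma(v_1^2+v_2^2)\le C\rho R^{d-1}.\tag{3.9}$$

With this $r$, splice $q+(v_1+v_2)/2$ into $q+v_i$ and call the result $q+v_i'$. Add the two inequalities (3.4).

On $Q_r$ the resulting integrand is $(v_1-v_2)^2/2$. On the rest of $Q_{r+10\rho}$ it is at least $-2(v_1^2+v_2^2)$, and elsewhere it is zero. The argument of $W$ is $v_1+v_2-v_1'-v_2'$, which vanishes on $Q_r$ and outside $Q_{r+10\rho}$. By (3.2) and Lemma 3.1, the noise term is at most a constant times the left side of (3.9). Therefore $\int_{Q_r}(v_1-v_2)^2\le C\rho R^{d-1}$. ∎

We now return to the data and assume (F1)–(F3). Constants may depend on the model and on $x_0$. Write $a_n=a_n(x_0)$ and $B_n=B_n(x_0)$, and put

$$y_k=B_n^{-1}(X_k-x_0),\qquad N=ng(x_0)\det B_n=\sigma^2/a_n^2.$$

Let $\ell_0$ be the tangent plane of $f$ at $x_0$. Define

$$F_n(y)=\frac{(f-\ell_0)(x_0+B_ny)}{a_n},\qquad v_n(y)=\frac{(\hat f-f)(x_0+B_ny)}{a_n},$$

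$$\nu_n=\frac1N\sum_k\delta_{y_k},\qquad W_n=\frac1{\sigma\sqrt N}\sum_ke_k\delta_{y_k},\qquad W_n^j=\frac1{\sqrt N}\sum_k\xi_k^j\delta_{y_k}.$$

The vectors $\xi^1,\xi^2,\dots$ generate conditionally independent posterior draws, whose rescaled errors we denote by $v_n^j$. Expanding the sum of squares shows that $F_n+v_n$ satisfies (3.4) with noise $W_n$. Likewise $F_n+v_n^j$ satisfies it with noise $W_n+(\hat\sigma/\sigma)W_n^j$.

Let $L_n$ be the largest power of 8 not exceeding $\eta_0a_n^{-1/2}$. By (F3), $F_n\to q$ locally uniformly. If $\eta_0$ is small enough, then for large $n$:

- $x_0+B_nQ_{L_n}\subset\Omega$;
- $3/4\le g/g(x_0)\le2$ on this set;
- $|F_n-q|\le\varepsilon R^2$ on $Q_R$ for all $R\le L_n$.

**Lemma 3.6.** *The sequence $(W_n,W_n^1,\dots;v_n,v_n^1,\dots)$ is tight, with locally uniform convergence for the functions. In every limit $(W,W^1,\dots;v,v^1,\dots)$, the noises are independent white noises, $v$ is a ground state for $W$, and $v^j$ is a ground state for $W+W^j$. For every $p$,*

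$$E\Big[\sup_{Q_p}|v_n^1|^4\ \Big|\ \text{data}\Big]=O_p(1).\tag{3.10}$$

**Proof.** By Lemma A.1, (3.3) holds on $Q_{L_n}$ with probability tending to one. Let

$$G_n=1+\max_{8^i\le L_n}8^{-i}\bar Z_{8^i}(W_n),$$

and define $G_n^j$ from $W_n^j$ in the same way. Bounding the maximum by a sum, Lemma A.1 gives $EG_n^2\le C$ and $E(G_n^j)^8\le C$.

Let $T_n$ and $T_n^*$ be the mean squared errors of $\hat f$ and $f^*$ over all design points. We have $D(L_n)\le nT_n/(\sigma^2L_n^d)$, and $L_n^{4+d}$ is of exact order $n$. Thus $D(L_n)\le\varepsilon L_n^4$ when $T_n\le c_0$, for a suitable $c_0>0$. By Lemma A.2 this has probability tending to one. The same holds for each draw.

Lemma 3.3 therefore applies, with $G=G_n$ for the estimate and $G=G_n+(\hat\sigma/\sigma)G_n^j$ for a draw. Inequality (3.8) and convexity give tightness of the functions. Lemma A.1 gives convergence of the noises and of $\nu_n$, and Lemma A.2 gives $\hat\sigma\to\sigma$.

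Pass to an almost surely convergent representation along a subsequence, including $G_n$ and $G_n^j$ among the variables. The first bound in (3.6) passes to the limit at all large scales. Lemma 3.4a then identifies the limits as ground states.

For (3.10), work on the event (3.3). If $T_n^*\le c_0$, then (3.8) bounds the fourth power by $C_p[G_n+(\hat\sigma/\sigma)G_n^1]^8$, whose conditional expectation is $O_p(1)$. In all cases Lemma 3.1 bounds it by $C_p(1+nT_n^*)^2$, and

$$T_n^*\le n^{-1}\sum_k(e_k+\hat\sigma\xi_k^1)^2.$$

By the Cauchy–Schwarz inequality and the exponential bound in Lemma A.2, the event $T_n^*>c_0$ contributes $o_p(1)$. ∎

**Lemma 3.7.** *For white noise, and for $\sqrt2$ times white noise, there is an almost surely unique ground state jointly stationary with the noise. It is a function of the noise and is ergodic. It has mean zero and finite positive variance. Furthermore,*

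$$0<EM^2(0)\le ES^2(0)<\infty.$$

**Proof.** *Existence.* Apply Lemma 3.6 with $f=q$, a uniform design on $Q_1$, and $x_0=0$. This gives a random ground state $v$ at either noise level. Shift the pair $(W,v)$ by an independent vector $\tau_R$ that is uniform on $Q_R$. Lemmas 3.1 and 3.4b give

$$E\sup_{Q_p}v^2(\tau_R+\cdot\,)\le C_p.\tag{3.11}$$

Adding $q$ to a shifted function leaves a convex function, so the shifted pairs are tight. Any limit $(W,V)$ as $R\to\infty$ is stationary, and $V$ inherits the bound (3.11). By the ergodic theorem its averages $D(R)$ are almost surely bounded. Lemma 3.4a shows that it is a ground state.

*Uniqueness.* Couple two such pairs so that they share $W$ and the fields $V,V'$ are conditionally independent given $W$. The triple is stationary. Hence $E\min\{1,(V-V')^2(y)\}$ does not depend on $y$. Its average over $Q_R$ tends to zero by Lemma 3.5, so $V=V'$.

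Taking two copies of the same pair shows that the conditional law of $V$ given $W$ is degenerate. Thus $V$ is a function of $W$, and by stationarity this function commutes almost surely with each translation. It inherits ergodicity from white noise.

*Mean and variance.* Fix a real $b$. Splice $q+V+b$ into $q+V$, using a shell chosen as in (3.9). The shell contributes $o(r^d)$, so (3.4) gives

$$-\int_{Q_r}(2bV+b^2)\le-2b\sum_{z\in Q_{r-1}}W(\chi_z)+o(r^d)$$

along a sequence $r\to\infty$. The ergodic theorem yields $2bEV(0)+b^2\ge0$. Since $b$ is arbitrary, $EV(0)=0$.

If the variance were zero, $V$ would vanish identically. Take a nonzero smooth $\psi$ of compact support. Comparison with $t\psi$, for small $t$ of either sign, would force $W(\psi)=0$. This has probability zero.

*The last assertion.* Expand $V^*(0)=\sum_{j\ge1}h_j$ in the Wiener chaos of $W+W^1$. Conditioning on $W$ preserves orthogonality of the terms and multiplies $Eh_j^2$ by $2^{-j}$. Therefore

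$$EM^2(0)=\sum_{j\ge1}2^{-j}Eh_j^2,\qquad ES^2(0)=\sum_{j\ge1}(1-2^{-j})Eh_j^2.\qquad∎$$

## 4. Proof of Theorem 2.1

Part a) follows from Lemma 3.6. For the other parts, put

$$m_n(y)=E[v_n^1(y)\mid\text{data}],\qquad \mu_n(y)=E[v_n^1(y)^2\mid\text{data}].$$

Both $F_n$ and $F_n+v_n^1$ are convex. By (3.10), $m_n$ and $\mu_n$ are therefore bounded and Lipschitz on each fixed cube, with constants that are $O_p(1)$. We may add them to the tight sequence in Lemma 3.6.

Take any subsequential limit, and call the new coordinates $m$ and $\mu$. Put $\varsigma=(\mu-m^2)^{1/2}$. On the same probability space, let $V$ and $V^j$ be the stationary ground states for $W$ and $W+W^j$, and define $M$ and $S$ from $W$.

*Comparison with the stationary fields.* Lemmas 3.4b and 3.5 and dominated convergence give

$$R^{-d}E\int_{Q_R}\big[(v-V)^2+(v^1-V^1)^2\big]\to0.\tag{4.1}$$

The bounds in those lemmas depend only on the noise. Hence (4.1), and each limit in $R$ derived from it below, is uniform over the subsequential limits.

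Apply Chebyshev's inequality conditionally on the data, use (3.10), and pass to the limit in $n$. For each $y$, as $J\to\infty$,

$$\frac1J\sum_{j\le J}v^j(y)\xrightarrow{P}m(y),\qquad \frac1J\sum_{j\le J}v^j(y)^2\xrightarrow{P}\mu(y).$$

The corresponding averages of the $V^j$ tend to $M(y)$ and $M^2(y)+S^2(y)$. The pairs $(v^j,V^j)$ all have the same law. By Jensen's inequality and Fatou's lemma, at every $y$,

$$E(m-M)^2\le E(v^1-V^1)^2,\qquad E|\mu-M^2-S^2|\le E\big|(v^1)^2-(V^1)^2\big|.$$

Combining these with (4.1), Lemma 3.4b and the Cauchy–Schwarz inequality gives

$$R^{-d}E\int_{Q_R}\big[(v-V)^2+(m-M)^2+|\varsigma^2-S^2|\big]\to0.\tag{4.2}$$

In the coordinates $y$, the window $\Lambda$ is $R\Pi$, where $\Pi$ is a fixed parallelepiped. Let $\tau$ be independent and uniform on $R\Pi$, and write

$$\Delta'(y)=\big(v(y+\cdot\,),m(y),\varsigma(y)\big).$$

As in (3.11), the functions $v(\tau+\cdot\,)$ and $V(\tau+\cdot\,)$ are tight in $C(Q_p)$. By (4.2) their $L^2$ distance tends to zero in probability, and so does their uniform distance. Thus $\Delta'(\tau)-\Delta(\tau)\to0$ in probability, and

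$$\frac1{|R\Pi|}\int_{R\Pi}E\big|\varphi(\Delta'(y))-\varphi(\Delta(y))\big|\,dy\to0.\tag{4.3}$$

*Return to the data.* Fix $R$, and let $n\to\infty$ along a subsequence that attains the limit superior in question and converges as above. For $x=x_0+B_ny$, the first coordinate of $\Delta_n(x)$ is

$$\frac{a_n(x_0)}{a_n(x)}\,v_n\big(y+B_n(x_0)^{-1}B_n(x)\,\cdot\,\big).$$

The other two coordinates are $m_n(y)$ and $[\mu_n(y)-m_n^2(y)]^{1/2}$, multiplied by the same scalar.

The scalar and the matrix in this display do not depend on $n$. By (F3) they are approximately continuous at $x_0$, with values $1$ and $I$. They are therefore close to these values outside a vanishing fraction of the window. Since $g$ is bounded near $x_0$, the exceptional set also holds a vanishing fraction of the design points in the window, in probability. By tightness, we may replace the scalar and the matrix by $1$ and $I$ in b) and c).

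The expression in b) then converges to

$$\frac1{|R\Pi|}\int_{R\Pi}\big|E\varphi(\Delta'(y))-E\varphi(\Delta(0))\big|\,dy.$$

By stationarity and (4.3), this tends to zero as $R\to\infty$.

Since $\nu_n$ tends to Lebesgue measure, the average of $\varphi(\Delta_n(X_k))$ over the window converges in law to the average of $\varphi(\Delta'(y))$ over $R\Pi$. The field $\Delta$ is a function of $W$ that commutes with translations, so it is ergodic. Part c) follows from (4.3) and the mean ergodic theorem.

In the same way, the numerator and denominator in d), divided by $Na_n^2|R\Pi|$, converge jointly to the averages of $\varsigma^2$ and $m^2$ over $R\Pi$. By (4.2) and the ergodic theorem, these tend in probability to $ES^2(0)$ and $EM^2(0)$. For $\hat f$ the second limit is $EV^2(0)$. Lemma 3.7 completes the proof. ∎

## 5. Coverage of the intervals

To attain every nominal level, we need the limiting pivot to have a continuous distribution.

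**Lemma 5.1.** *Almost surely $S(0)>0$, and the law of $M(0)/S(0)$ has no atoms.*

**Proof.** Write $M=M(0)$ and $S=S(0)$. Let $\zeta$ and $\zeta'$ be the coordinates of $W$ and $W^1$ in an orthonormal basis. Then $V^*(0)=h(\zeta+\zeta')$ for a measurable $h$.

Fix $j$, condition on $\mathcal T_j=\sigma(\zeta_i:i>j)$, and put $t=(\zeta_1,\dots,\zeta_j)$. As functions of $t$, both $M$ and $M^2+S^2$ are convolutions with the standard normal density on $\mathbb R^j$. The second is finite for almost every $t$. Apart from a positive factor it is the Laplace transform of a nonnegative function, so its set of finiteness is convex. It is therefore finite everywhere. Hence $M$ and $S^2$ are real analytic in $t$.

Changing $t$ replaces the conditional law of $\zeta+\zeta'$ by an equivalent law. Thus $S$ vanishes either for all $t$ or for none, and $P(S=0\mid\mathcal T_j)\in\{0,1\}$ for every $j$. Kolmogorov's zero-one law gives $P(S=0)\in\{0,1\}$.

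If this probability were one, $h(\zeta+\zeta')$ would be a function of $\zeta$ alone. By symmetry it would also be a function of $\zeta'$ alone, and hence constant. This contradicts Lemma 3.7. So $S>0$, and $S$ is analytic in $t$.

For any real $c$, the analytic function $M-cS$ vanishes either identically in $t$ or on a null set. The same zero-one argument gives $P(M=cS)\in\{0,1\}$. If this probability were one, $EM=0$ would force $c=0$. Then $M=0$, which again contradicts Lemma 3.7. ∎

**Proof of Theorems 1.1 and 1.2.** Let $\varphi$ be bounded and continuous on $C(Q_p)\times\mathbb R^2$, and subtract a constant so that $E\varphi(\Delta(0))=0$. Write $\Lambda(x_0)$ for the window centered at $x_0$.

For fixed $R$, continuity of translation in $L^1$ gives

$$\int|E\varphi(\Delta_n(x))|\,g(x)\,dx=\int\bigg[\frac1{|\Lambda|}\int_{\Lambda(x_0)}|E\varphi(\Delta_n(x))|\,dx\bigg]g(x_0)\,dx_0+o(1).$$

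The bracket is bounded, and Theorem 2.1b applies at $g$-almost every $x_0$. Let $n\to\infty$ and then $R\to\infty$, using the reverse Fatou lemma. We obtain

$$\int|E\varphi(\Delta_n(x))|\,g(x)\,dx\to0.\tag{5.1}$$

Next put $\hat g(x_0)=n_{\Lambda(x_0)}/(n|\Lambda|)$. This is a probability density, and it converges in probability to $g$ at continuity points. Scheffé's argument gives $E\int|\hat g-g|\to0$. By Fubini's theorem,

$$\frac1n\sum_k\varphi(\Delta_n(X_k))=\int\bigg[\frac1{n_{\Lambda(x_0)}}\sum_{X_k\in\Lambda(x_0)}\varphi(\Delta_n(X_k))\bigg]\hat g(x_0)\,dx_0.$$

Replace $\hat g$ by $g$ and apply Theorem 2.1c in the same way. This yields

$$E\Big|\frac1n\sum_k\varphi(\Delta_n(X_k))\Big|\to0.\tag{5.2}$$

Taking $\varphi$ to depend only on the value of the first coordinate at the origin, and using Lemma 3.7, proves Theorem 1.1.

By Lemma 5.1 we may choose $c=c(d,\alpha)$ with

$$P\{|M(0)|\le cS(0)\}=1-\alpha.$$

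The event $f(x)\in I_n(x)$ is the same inequality for the last two coordinates of $\Delta_n(x)$, because $a_n(x)$ cancels. By Lemma 5.1 its boundary has probability zero under the limit law. Approximating its indicator from above and below in (5.1) and (5.2) gives both coverage statements. The statement on length follows from Theorem 2.1a. ∎

## APPENDIX

We assume (F1)–(F3) and use the notation introduced before Lemma 3.6.

**Lemma A.1.**

a) *The measures $\nu_n$ tend vaguely in probability to Lebesgue measure, and they satisfy (3.3) on $Q_{L_n}$ with probability tending to one.*

b) *For large $n$, uniformly in $z\in Q_{L_n/2}$, we have $EZ_z(W_n)^2\le C$ and $EZ_z(W_n^j)^8\le C$.*

c) *The sequence $(W_n,W_n^1,W_n^2,\dots)$ converges in law to independent white noises in $\mathcal W$.*

**Proof.** The mean of $\nu_n$ has density $g(x_0+B_ny)/g(x_0)$, and the mass of a fixed cube has variance $O(1/N)$. This gives vague convergence.

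There are $O(n)$ lattice cells of side $1/8$ in $Q_{L_n}$, and $N$ is of order $n^{4/(4+d)}$. By Chernoff's bound, with probability tending to one each cell has mass at least half its volume. The cells contained in a cube of side at least $1/4$ fill at least a fraction $3^{-d}$ of it. This proves a).

For b), symmetrize $W_n$ with independent random signs. Given the design and the errors, the symmetrized process on the translate of $\mathcal S_1$ is sub-Gaussian for the metric $\Sigma_z\|\cdot\|_\infty$, where

$$\Sigma_z^2=\frac1{\sigma^2N}\sum_ke_k^2\,1\{y_k\in z+Q_1\}.$$

Dudley's entropy bound shows that the conditional $L^r$ norm of its supremum is at most $C_r\Sigma_z$. We have $E\Sigma_z^2\le C$. With $\xi_k^j$ in place of $e_k/\sigma$ we also have $E\Sigma_z^8\le C$, since $N\ge1$. This proves b).

The same argument on $\mathcal S_p$ bounds the expected modulus of continuity at distance $t$ by $C_pt^{1-d/4}$. This gives tightness. The finite dimensional distributions converge by Lindeberg's theorem, which proves c). ∎

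**Lemma A.2.** *In probability, $T_n\to0$, $T_n^*\to0$ and $\hat\sigma\to\sigma$. For every $c_0>0$ there is a $c_1>0$ such that, with probability tending to one,*

$$P(T_n^*>c_0\mid\text{data})\le e^{-c_1n}.$$

**Proof.** Let $\langle\cdot,\cdot\rangle_n$ denote the average of products over the design points, and let $h=\hat f-f$. The projection inequality gives $\|h\|_n^2\le\langle e,h\rangle_n$. In particular $\|h\|_n\le\|e\|_n=O_p(1)$.

Fix $\eta>0$. By (F1) and Vitali's covering theorem, there are finitely many disjoint cubes, of total design probability at least $1-\eta$, whose fourfold enlargements lie in $\Omega$ and have $g$ bounded away from zero. The argument of Lemma 3.1 shows that $\hat f$ is uniformly $O_p(1)$ on the doubled cubes. Hence $h$ is bounded and Lipschitz on each original cube, with constants that are $O_p(1)$.

Bounded Lipschitz classes are compact in the supremum norm. A finite net and the law of large numbers show that these cubes contribute $o_p(1)$ to $\langle e,h\rangle_n$. The remaining points contribute at most $[\sigma^2\eta+o_p(1)]^{1/2}\|h\|_n$. Since $\eta$ is arbitrary, $T_n\to0$. It follows that $\hat\sigma=\|e-h\|_n\to\sigma$.

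The same argument applies to $f^*$, with the two terms of $e+\hat\sigma\xi$ treated separately. Thus $T_n^*\to0$, and its conditional median tends to zero in probability. Projection onto a closed convex set is a contraction, so $(T_n^*)^{1/2}$ is Lipschitz in $\xi$ with constant $\hat\sigma/\sqrt n$. Gaussian concentration gives the exponential bound. ∎

## REFERENCES

Aizenman, M. and Wehr, J. (1990). Rounding effects of quenched randomness on first-order phase transitions. *Comm. Math. Phys.* 130.

Armstrong, S. N. and Smart, C. K. (2016). Quantitative stochastic homogenization of convex integral functionals. *Ann. Sci. Éc. Norm. Supér.* 49.

Armstrong, T. B., Kolesár, M. and Plagborg-Møller, M. (2022). Robust empirical Bayes confidence intervals. *Econometrica* 90.

Bronshtein, E. M. (1976). ε-entropy of convex sets and functions. *Siberian Math. J.* 17.

Cai, T. T., Low, M. and Ma, Z. (2014). Adaptive confidence bands for nonparametric regression functions. *J. Amer. Statist. Assoc.* 109.

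Chakraborty, M. and Ghosal, S. (2021). Coverage of credible intervals in nonparametric monotone regression. *Ann. Statist.* 49.

Deng, H., Han, Q. and Sen, B. (2023). Inference for local parameters in convexity constrained models. *J. Amer. Statist. Assoc.* 118.

Dudley, R. M. (1999). *Uniform Central Limit Theorems.* Cambridge University Press.

Evans, L. C. and Gariepy, R. F. (1992). *Measure Theory and Fine Properties of Functions.* CRC Press.

Ghosal, P. and Sen, B. (2017). On univariate convex regression. *Sankhyā A* 79.

Groeneboom, P., Jongbloed, G. and Wellner, J. A. (2001). Estimation of a convex function: characterizations and asymptotic theory. *Ann. Statist.* 29.

Han, Q. and Wellner, J. A. (2016). Multivariate convex regression: global risk bounds and adaptation. arXiv:1601.06844.

Han, Q. and Zhang, C.-H. (2020). Limit distribution theory for block estimators in multiple isotonic regression. *Ann. Statist.* 48.

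Huesmann, M. and Sturm, K.-T. (2013). Optimal transport from Lebesgue to Poisson. *Ann. Probab.* 41.

Kur, G., Gao, F., Guntuboyina, A. and Sen, B. (2024). Convex regression in multidimensions: suboptimality of least squares estimators. *Ann. Statist.* 52.

Lim, E. and Glynn, P. W. (2012). Consistency of multidimensional convex regression. *Oper. Res.* 60.

Lin, L. and Dunson, D. B. (2014). Bayesian monotone regression using Gaussian process projection. *Biometrika* 101.

Nychka, D. (1986). The mean posterior variance of a smoothing spline and a consistent estimate of the mean squared error. Institute of Statistics Mimeograph Series 1688, North Carolina State University.

Nychka, D. (1990). The average posterior variance of a smoothing spline and a consistent estimate of the average squared error. *Ann. Statist.* 18.

Seijo, E. and Sen, B. (2011). Nonparametric least squares estimation of a multivariate convex regression function. *Ann. Statist.* 39.

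Sniekers, S. and van der Vaart, A. (2015). Adaptive Bayesian credible sets in regression with a Gaussian process prior. *Electron. J. Stat.* 9.

Wahba, G. (1983). Bayesian "confidence intervals" for the cross-validated smoothing spline. *J. R. Statist. Soc. B* 45.

Wang, K. and Ghosal, S. (2023). Coverage of credible intervals in Bayesian multivariate isotonic regression. *Ann. Statist.* 51.

*Risk and bias of least squares in convex and Lipschitz regression.* arXiv:2612.35456.

*On the risk of convex least squares at a strongly convex function.* arXiv:2612.45956.
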